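# SHARP ACCRETIVITY OF FRACTIONAL LAPLACIANS AND THE EXACT STEP SIZES OF MANN'S ITERATION FOR LINEAR PSEUDO-CONTRACTIONS IN $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$, $p\ne2$, and $q=\min\{p,p/(p-1)\}$. In this paper we prove that the semigroup $e^{-t(-\Delta)^{\alpha/2}}$, $\alpha>0$, is nonexpansive on $L^p(\mathbb R^d)$ if and only if $\alpha\le1+q$. This range extends beyond $\alpha=2$, past which the kernel changes sign. The same exponent gives the optimal decay rate $\|Ae^{-tA}\|=O(t^{-1/(1+q)})$ for bounded linear accretive operators on real $L^p$. We deduce that Mann's iteration with steps $\lambda_n\in(0,1]$ converges strongly to a fixed point, for every bounded linear pseudo-contraction of real $L^p(\mathbb R)$ and every starting point, if and only if $\sum\lambda_n=\infty$ and $\sum_{i\le n}\lambda_i^2=O\big((\sum_{i\le n}\lambda_i)^{2/(1+q)}\big)$.

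2020 Mathematics Subject Classification: 47B44, 47J26, 47D06, 35R11.

Key words and phrases: Strong convergence, pseudo-contraction, accretive operator, fractional Laplacian, numerical range.

## 1. Introduction

In all that follows, $1<p<\infty$, $p\neq2$, and $E=L^p(\Omega)$ is the space of *real* functions on a $\sigma$-finite measure space. We put
$$p'=\frac p{p-1},\qquad q=\min\{p,p'\}\in(1,2),\qquad j(t)=|t|^{p-1}\operatorname{sgn}t .$$
Both $E$ and $E^*$ are $q$-uniformly smooth, and $u\mapsto j(u)$ is the duality mapping $J_p$ of $E$.

An operator $A$ is called accretive if
$$\langle Ax-Ay,j(x-y)\rangle\ge0 \tag{1.1}$$
for all $x,y$ in its domain. A mapping $S$ is a pseudo-contraction if $A=I-S$ is accretive. It is a strict pseudo-contraction if the left side of (1.1) is at least $k\|x-y\|^{p-s}\|Ax-Ay\|^s$ for some $k>0$, where $s=\min\{p,2\}$. Mann's iteration [13] for $S$ is
$$x_1\in E,\qquad x_{n+1}=(1-\lambda_n)x_n+\lambda_nSx_n. \tag{1.2}$$

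Strictness makes $I-\lambda(I-S)$ nonexpansive for small $\lambda>0$. Jeong [9] used this fact to solve a system of variational inequalities by the scheme
$$\begin{cases}x_1=u,\quad y_n=Q_C(x_n-\mu(I-S)x_n),\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n[\delta Tx_n+(1-\delta)Q_C(y_n-\lambda(I-S)y_n)],\end{cases} \tag{1.3}$$
where $T$ is nonexpansive and $Q_C$ is a sunny nonexpansive retraction onto $C$. His example of an admissible space is $L^p$. It is natural to ask what remains in $L^p$ when strictness is dropped.

**Remark 1.1.** In the Euclidean plane nothing remains of (1.2). If $I-S$ is the rotation by a right angle, then $\|x_{n+1}\|^2=(1+\lambda_n^2)\|x_n\|^2$, so no choice of steps works.

This example has no analogue for $p\ne2$. Glück [7] proved that a nonexpansive, eventually norm continuous linear semigroup on real $L^p$ always converges strongly. A bounded accretive operator therefore cannot rotate without damping, and the question is how weak the damping can be. For the model symbol $m(\xi)=i\xi+|\xi|^\alpha$,
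$$|1-\lambda m(\xi)|^2=(1-\lambda|\xi|^\alpha)^2+\lambda^2\xi^2 .$$
If $\alpha>2$, every constant step is unstable near $\xi=0$. So we need to know for which $\alpha$ the operator $(-\Delta)^{\alpha/2}$ is accretive in $L^p$.

For $\alpha\le2$ accretivity is classical, because the heat kernel is a probability density. For $\alpha>2$ the kernel changes sign. In 1999, Langer and Maz'ya [10] showed that differential operators of order higher than two do not generate nonexpansive semigroups on $L^p$, $p\neq 2$, which excludes $\alpha=4,6,\dots$. More recently, Li and Sire [12] gave counterexamples, for orders $\alpha>2$ and suitable $p$, to the Bernstein inequality known for $\alpha\le2$ from [4, 11]. We know of no earlier proof of accretivity for any $\alpha>2$ and $p\ne2$.

Prompted by these works, we show that the exact barrier is $\alpha=1+q$ (Theorem 3.1). We then prove that $1+q$ also describes the weakest possible damping of a bounded linear accretive operator on real $L^p$ (Theorems 3.2 and 3.3). This leads to a necessary and sufficient condition on the steps in (1.2) for the class of bounded linear pseudo-contractions (Theorem 3.4). Finally, we show that strictness cannot be replaced by Lipschitz continuity in (1.3), and we extend the Bernstein inequality to all $\alpha<1+q$.

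## 2. Preliminaries

The letters $c$ and $K$ denote positive constants which may change from line to line. They depend only on $p$ unless we say otherwise. Linear operators on $E$ are extended to complex functions by linearity, which preserves their norms.

We write $m(D)$ for the Fourier multiplier with symbol $m$, so that $|D|^\alpha=(-\Delta)^{\alpha/2}$, and we put $G_t^\alpha=e^{-t|D|^\alpha}$. Let $\mathcal S_0$ be the space of real Schwartz functions whose Fourier transforms have compact support not containing $0$. It is dense in $L^p(\mathbb R^d)$.

**Definition 2.1.** The numerical range of a bounded linear operator $A$ on $E$ is
$$W(A)=\Big\{\int (Af)\,|f|^{p-2}\bar f:\ f\in L^p(\Omega;\mathbb C),\ \|f\|=1\Big\}.$$

The next two propositions collect standard facts.

**Proposition 2.1.** ([2, 6])

(a) *Let $-B$ generate a strongly continuous linear semigroup on $E$. The semigroup is nonexpansive if and only if $B$ is accretive, and then $I+B$ has a bounded inverse. A bounded perturbation of a generator is a generator.*

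(b) *If $A$ is bounded and linear, its spectrum lies in the closed convex hull of $W(A)$, and $\|e^{-\zeta A}\|\le\exp\sup_{z\in W(A)}\operatorname{Re}(-\zeta z)$ for all $\zeta\in\mathbb C$.*

(c) *If $A$ is also accretive, then $E=\ker A\oplus\overline{\operatorname{ran}A}$, and the corresponding projection $Q$ onto $\ker A$ is nonexpansive.*

**Proposition 2.2.** ([1, 8, 15])

(a) *If $m$ is continuous and $m(D)$ is bounded on $L^p(\mathbb R^d)$, then $m(D)$ has the same norm on $L^{p'}(\mathbb R^d)$, and its spectrum contains every value of $m$. A pointwise limit of a sequence of such symbols with $\|m(D)\|\le1$ again defines a nonexpansive multiplier.*

(b) *For $\alpha,t>0$, $G_t^\alpha$ is convolution with an integrable function. If $\alpha<\beta$, then $G_t^\alpha$ is the average of the operators $G_s^\beta$, $s>0$, with respect to a probability measure.*

In the four lemmas below we assume that $1<p<2$. For $u\in C^1$ we write
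$$\Delta_ru(x)=u(x+r)-u(x),\qquad U=\{u\ne0,\ u'\ne0\},\qquad y=|u'/u|\ \text{ on }U .$$
The set $\{u=0,\ u'\neq0\}$ is countable, so it can be ignored in integrals. Define
$$\kappa(\tau)=|\tau|-1-\log|\tau|\quad(0<|\tau|<1),\qquad \kappa(\tau)=0\quad(|\tau|\ge1).$$
Then $\kappa$ is even and nonnegative, and $\int_0^1\kappa=\frac12$.

The first lemma is the key estimate. The idea of splitting the line at the zeros of a function and applying a Hardy-type inequality on each piece occurs in the work of Bourdaud and Meyer [3] on composition operators. Here it is used at every level, in a form that loses nothing for affine functions.

**Lemma 2.1.** *For $u\in C_c^\infty(\mathbb R)$ and $r>0$,*
$$\int\Delta_ru\,\Delta_r(j(u))\,dx\le r^2\int_U (u')^2\int_{-1}^1\kappa(\tau)\,j'(u+\tau r|u'|)\,d\tau\,dx .$$

*Proof.* For $t>0$ and $\sigma\in\mathbb R$ let
$$H(t,\sigma)=\sup_{\chi\ge0}\{\sigma\chi-t(e^\chi-1)\}.$$
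Then $H(t,\sigma)=0$ for $\sigma\le0$, and $H(t,\sigma)=\sigma\kappa(t/\sigma)$ for $\sigma>0$.

Fix $a\in\mathbb R$ and put $\phi=|u-a|$. Let $E_a$ be the set of $x$ for which $a$ lies strictly between $u(x)$ and $u(x+r)$. On $E_a$ we have $|\Delta_ru(x)|=\phi(x)+\phi(x+r)$.

Let $(b,b')$ be a component of $\{\phi>0\}$ with $b$ finite. Put
$$I=(b,\min\{b',b+r\}),\qquad \chi(x)=\log\frac r{x-b}\ge0\quad(x\in I).$$
The product $\phi\chi$ tends to zero at both ends of $I$, and $r\chi'=-e^\chi$. Integration by parts gives $\int_Ir\phi'\chi=\int_I\phi e^\chi$. Hence
$$\int_I\phi=\int_I\big[r\phi'\chi-\phi(e^\chi-1)\big]\le\int_IH(\phi,r\phi').$$
If $x\in E_a$, then $\phi$ vanishes somewhere in $(x,x+r)$, so $x+r$ belongs to one of these disjoint intervals $I$. Therefore
$$\int_{E_a}\phi(x+r)\,dx\le\int_{\{\phi>0\}}H(\phi,r\phi').$$
By reflection, $\int_{E_a}\phi(x)\,dx\le\int_{\{\phi>0\}}H(\phi,-r\phi')$. Adding the two estimates, we get
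$$\int_{E_a}|\Delta_ru|\,dx\le\int_{\{u\ne a\}}H(|u-a|,r|u'|)\,dx .$$
Multiply by $j'(a)\ge0$ and integrate in $a$. By Tonelli's theorem the left side becomes $\int\Delta_ru\,\Delta_r(j(u))$. On the right side, substitute $a=u+\tau r|u'|$. ∎

For $r>0$ and $h\ge0$, set
$$L_ru=u(\cdot+r)+u(\cdot-r)-2u-r^2u'',\qquad \Lambda_hu=\int_h^\infty L_ru\,\frac{dr}{r^{2+p}} .$$
Taylor's formula gives $\|L_ru\|\le\min\{2r^2\|u''\|,\ r^4\|u^{(4)}\|\}$. Thus $\Lambda_h$ maps $W^{4,p}(\mathbb R)$ boundedly into $L^p(\mathbb R)$, and $\Lambda_hu\to\Lambda_0u$ as $h\to0$.

The symbol of $L_r$ is $r^2\xi^2-2+2\cos r\xi\ge0$. By scaling, the symbol of $\Lambda_0$ is $c_0|\xi|^{1+p}$ with $c_0>0$, and the symbol of $\Lambda_h$ lies between $0$ and $c_0|\xi|^{1+p}$.

**Lemma 2.2.** *For $u\in C_c^\infty(\mathbb R)$ and $h>0$,*
$$\langle\Lambda_hu,j(u)\rangle\ge c\,h^{1-p}\int_U|u|^py^2\min\{h^2y^2,1\}\,dx .$$

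*Proof.* Integrate $-\int u''j_N(u)$ by parts, where $j_N(t)=\int_0^t\min\{j',N\}$, and let $N\to\infty$. This gives
$$-\int u''j(u)=(p-1)\int_U|u|^py^2<\infty .$$
Consequently,
$$\langle\Lambda_hu,j(u)\rangle=h^{1-p}\int_U|u|^py^2-\int_h^\infty\!\!\int\Delta_ru\,\Delta_r(j(u))\,dx\,\frac{dr}{r^{2+p}} .$$
By Lemma 2.1 and Tonelli's theorem, the last integral is at most
$$\int_U|u|^py^2\int_0^1\kappa(\tau)\sum_\pm(p-1)\int_h^\infty|1\pm\tau yr|^{p-2}\,\frac{dr}{r^p}\,d\tau\,dx .$$
For real $b$, the substitution $s=1/r$ gives
$$(p-1)\int_h^\infty|1+br|^{p-2}\frac{dr}{r^p}=\int_0^{1/h}j'(s+b)\,ds=h^{1-p}j(1+hb)-j(b).$$
The terms $j(b)$ cancel when we add the cases $b=\pm\tau y$. Since $\int_0^1\kappa=\frac12$, we obtain
$$\langle\Lambda_hu,j(u)\rangle\ge h^{1-p}\int_U|u|^py^2\int_0^1\kappa(\tau)\,g(\tau hy)\,d\tau\,dx,$$
where $g(s)=2-j(1+s)-j(1-s)$.

We have $g(0)=g'(0)=0$ and $g''\ge(p-1)(2-p)$ on $[0,1)$. For $s\ge1$,
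$$g(s)=2-(s+1)^{p-1}+(s-1)^{p-1}\ge2-2^{p-1}>0 .$$
Hence $g(\tau s)\ge c\tau^2\min\{s^2,1\}$ for $0<\tau<1$ and $s\geq0$, and the lemma follows. ∎

**Lemma 2.3.** *Let $M(t)=|t|^{p/3}\operatorname{sgn}t$ and $\rho(a,b)=|M(a)-M(b)|^3$. Then, for all real $a,b$:*

(i) $\rho(a,b)\le K(a-b)(j(a)-j(b))$;

(ii) $\big|(b-a)(j(a)+j(b))-\frac2p(|b|^p-|a|^p)\big|\le K\rho(a,b)$;

(iii) *if $u\in C^1[0,1]$, $u(0)=a$ and $u(1)=b$, then $\rho(a,b)\le K\int_U|u|^p\min\{y^3,y^2\}\,dx$.*

*Proof.* By symmetry and homogeneity we may assume that $b=1$ and $a=1-e$ with $0<e\le2$. Then $\rho(a,b)$ is comparable to $e^3$, and $(a-b)(j(a)-j(b))$ is comparable to $e^2$. This gives (i).

The expression in (ii) is twice the error of the trapezoidal rule for $\int_a^bj$. It is bounded, and it is $O(e^3)$ as $e\to0$. This gives (ii).

For (iii), let $e_0=e/4$. Choose a subinterval on which $u$ runs from $1-e_0$ to $1$ and stays between these values. Let $F$ be the part of it where $|u'|\ge e_0/2$. Then $\int_F|u'|\ge e_0/2$. On $F$ we have $|u|^p\ge\frac14$ and $\min\{y^3,y^2\}\ge|u'|e_0^2/4$. So the integral in (iii) is at least $e_0^3/32$. ∎

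The last lemma uses test functions of the kind used by Martín, Merí and Popov [14] for the numerical index of real $L^p$.

**Lemma 2.4.** *Let $A$ be a linear accretive operator on $E$ with $\|A\|\le1$, and let $\eta=1-2^{p-2}>0$. Then*
$$\int\big(\eta\,(Au)\,j(u)-|u|^p\big)_+\le\langle Au,j(u)\rangle,\qquad\forall u\in E .$$

*Proof.* Let $w=u1_F$ for a measurable set $F$. Then
$$j(u+w)=j(u)+(2^{p-1}-1)j(w),\qquad j(u-w)=j(u)-j(w).$$
Averaging the inequalities $\langle A(u\pm w),j(u\pm w)\rangle\ge0$ gives
$$\eta\langle Au,j(w)\rangle\le\langle Au,j(u)\rangle+2^{p-2}\langle Aw,j(w)\rangle\le\langle Au,j(u)\rangle+\|w\|^p .$$
Now take $F=\{\eta\,(Au)\,j(u)>|u|^p\}$. ∎

## 3. Main results

We begin with the fractional Laplacian.

**Theorem 3.1.** *Let $1<p<\infty$, $p\ne2$, $d\ge1$ and $\alpha>0$. The following are equivalent:*

(a) *$e^{-t(-\Delta)^{\alpha/2}}$ is nonexpansive on $L^p(\mathbb R^d)$ for all $t>0$;*

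(b) *$\int_{\mathbb R^d}\big((-\Delta)^{\alpha/2}u\big)\,|u|^{p-2}u\,dx\ge0$ for all $u\in\mathcal S_0$;*

(c) *$\alpha\le1+\min\{p,p'\}$.*

*Proof.* The dense space $\mathcal S_0$ is invariant under $G_t^\alpha$. For $u\in\mathcal S_0$ and $t\ge0$,
$$\frac d{dt}\|G_t^\alpha u\|^p=-p\,\langle|D|^\alpha G_t^\alpha u,j(G_t^\alpha u)\rangle .$$
So (a) and (b) are equivalent. By Proposition 2.2(a) we may assume that $p<2$. The rest of the proof has three steps.

(Step 1.) If $d=1$, then (c) implies (a).

Letting $h\to0$ in Lemma 2.2, we get $\langle\Lambda_0u,j(u)\rangle\ge0$ on $C_c^\infty(\mathbb R)$. By density this holds on $W^{4,p}(\mathbb R)$, which contains $\mathcal S_0$. Since $\Lambda_0=c_0|D|^{1+p}$, both (b) and (a) hold for $\alpha=1+p$. Proposition 2.2(b) then gives (a) for all smaller $\alpha$.

(Step 2.) If $d=1$, then (b) implies (c).

The operator $|D|^\alpha$ maps $\mathcal S_0$ onto itself. A tempered distribution which annihilates $\mathcal S_0$ is a polynomial, and $j$ is not a polynomial. So there is $\varphi\in\mathcal S_0$ with $\int(|D|^\alpha\varphi)(x)\,j(x)\,dx<0$. After replacing $\varphi$ by a small positive multiple of itself, we have
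$$I_0:=\int(|D|^\alpha\varphi)(x)\,j(x+\varphi(x))\,dx<0 .$$
Choose an odd $v\in\mathcal S_0$ with $v'(0)=1$, and put $u_\ell(x)=v(x)+\ell\varphi(x/\ell)$ for $0<\ell<1$. Then $u_\ell\in\mathcal S_0$ and
$$\langle|D|^\alpha u_\ell,j(u_\ell)\rangle=\langle|D|^\alpha v,j(u_\ell)\rangle+\ell^{1+p-\alpha}\int(|D|^\alpha\varphi)(x)\,j\Big(\frac{v(\ell x)}\ell+\varphi(x)\Big)dx .$$
As $\ell\to0$, the first term stays bounded. Since $|v(\ell x)/\ell|\le\|v'\|_\infty|x|$, the last integral tends to $I_0$ by dominated convergence. If $\alpha>1+p$, the whole expression tends to $-\infty$, so (b) fails.

(Step 3.) Condition (a) does not depend on $d$.

Suppose that (a) holds on $\mathbb R$. By Fubini's theorem, $e^{-t|\theta\cdot D|^\alpha}$ is nonexpansive on $L^p(\mathbb R^d)$ for every unit vector $\theta$ and every $t>0$. Now $|\xi|^\alpha$ is a positive multiple of $\int_{S^{d-1}}|\theta\cdot\xi|^\alpha d\theta$. Using Riemann sums, we can write $e^{-t|\xi|^\alpha}$ as a pointwise limit of finite products of symbols $e^{-t_i|\theta_i\cdot\xi|^\alpha}$. Proposition 2.2(a) gives (a) on $\mathbb R^d$.

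Conversely, suppose that (a) holds on $\mathbb R^d$, $d\geq2$, and let $k\in L^1(\mathbb R^d)$ be the kernel of $G_t^\alpha$. The one-dimensional kernel is $k_1(x_1)=\int k(x_1,x')\,dx'$. Take $v\in L^p(\mathbb R)$ and a unit vector $\psi\in L^p(\mathbb R^{d-1})$, and put $\psi_\varepsilon=\varepsilon^{(d-1)/p}\psi(\varepsilon\,\cdot)$. By Minkowski's inequality,
$$\|k*(v\otimes\psi_\varepsilon)-(k_1*v)\otimes\psi_\varepsilon\|\le\|v\|\int|k(x)|\,\|\psi(\cdot-\varepsilon x')-\psi\|\,dx\to0$$
as $\varepsilon\to0$. Hence $\|k_1*v\|\le\|v\|$. ∎

The same exponent controls operators that have no translation invariance.

**Theorem 3.2.** *Let $A$ be a bounded linear accretive operator on real $L^p(\Omega)$, $1<p<\infty$, $p\ne2$. Then*
$$|\operatorname{Im}z|^{1+q}\le K\|A\|^q\operatorname{Re}z \tag{3.1}$$
*for every $z$ in $W(A)$ or in the spectrum of $A$, and*
$$\|Ae^{-tA}\|\le K\|A\|^{q/(1+q)}\,t^{-1/(1+q)},\qquad\forall t>0. \tag{3.2}$$

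*Proof.* We may assume that $\|A\|=1$. The adjoint of $A$ is accretive on $L^{p'}$ and has the same numerical range. So we may also assume that $p<2$, that is, $q=p$.

(Step 1.) Proof of (3.1).

The set defined by (3.1) is closed and convex, so it is enough to consider $z\in W(A)$. Let $f$ be a unit vector which produces $z$. On $\{f\ne0\}$ put $\omega=Af/f=\omega_1+i\omega_2$. Then
$$z=\int\omega|f|^p,\qquad\int|\omega||f|^p\le1 .$$
Apply Lemma 2.4 to $u=\operatorname{Re}(e^{i\theta}f)$. With $\vartheta=\theta+\arg f$, we have
$$u=|f|\cos\vartheta,\qquad Au=|f|(\omega_1\cos\vartheta-\omega_2\sin\vartheta)$$
on $\{f\neq0\}$. Integration over $\theta\in[0,2\pi]$ gives
$$\int|f|^p\int_0^{2\pi}|\cos\vartheta|^p\big(\eta\omega_1-\eta\omega_2\tan\vartheta-1\big)_+\,d\vartheta\le2\pi\operatorname{Re}z .$$
In the inner integral, keep only one quadrant on which $\omega_2\tan\vartheta\le0$, and only those $\vartheta$ for which
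$$s:=|\cos\vartheta|\le s_0:=\frac{\eta|\omega_2|}{4(1+|\omega|)} .$$
There $|\sin\vartheta|\ge\frac34$, so the expression in parentheses is at least $\eta|\omega_2|/(2s)$. Since $|d\vartheta|\ge|ds|$, the inner integral is at least $\eta|\omega_2|s_0^p/(2p)$. Thus
$$\int\frac{|\omega_2|^{1+p}}{(1+|\omega|)^p}\,|f|^p\le K\operatorname{Re}z .$$
By Hölder's inequality,
$$|\operatorname{Im}z|^{1+p}\le\Big(\int\frac{|\omega_2|^{1+p}}{(1+|\omega|)^p}|f|^p\Big)\Big(\int(1+|\omega|)|f|^p\Big)^p\le K\operatorname{Re}z .$$

(Step 2.) Proof of (3.2).

For $t\le1$ the estimate follows from $\|e^{-tA}\|\le1$. Let $t\ge1$ and $|\zeta-t|\le\frac12t^{1/(1+p)}$. Then $\operatorname{Re}\zeta\ge t/2$. For $z\in W(A)$, (3.1) gives
$$\operatorname{Re}(-\zeta z)\le-ct|\operatorname{Im}z|^{1+p}+t^{1/(1+p)}|\operatorname{Im}z|\le K .$$
By Proposition 2.1(b), $\|e^{-\zeta A}\|\le K$ on this disc. Cauchy's estimate for the derivative at its centre is (3.2). ∎

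Next we show that this weakest damping does occur.

**Theorem 3.3.** *For $1<p<\infty$, $p\ne2$, there is a bounded linear accretive operator $A_*=m_*(D)$ on real $L^p(\mathbb R)$ whose symbol is continuous and satisfies*
$$0\le\operatorname{Re}m_*(\xi)\le K|\xi|^{1+q},\qquad\operatorname{Im}m_*(\xi)=\varepsilon\sin\xi \tag{3.3}$$
*for some $\varepsilon\in(0,1]$. In particular, the exponents in (3.1) and (3.2) cannot be improved.*

*Proof.* By Propositions 2.1(a) and 2.2(a), an operator which works for $p$ also works for $p'$. So let $p<2$. With $\rho$ as in Lemma 2.3, put
$$N(u)=\int\rho(u(x),u(x+1))\,dx .$$
The triangle inequality in $L^3$ and Lemma 2.3(i) give
$$|N(u)^{1/3}-N(v)^{1/3}|^3\le8\int\rho(u,v)\le K\langle u-v,j(u)-j(v)\rangle . \tag{3.4}$$
In particular, $N$ is finite and continuous on $L^p(\mathbb R)$.

(Step 1.) An unbounded operator which controls $N$.

Define $B=\int_1^\infty h^{p-3}\Lambda_h\,dh$ on $W^{2,p}(\mathbb R)$. It is a positive multiple of $-d^2/dx^2$ plus convolution with a finite measure, so $-B$ is a generator. Its symbol $m_0$ is continuous, and $0\le m_0(\xi)\le K|\xi|^{1+p}$ because $p<2$.

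For $v\in C_c^\infty(\mathbb R)$, with $U$ and $y$ formed from $v$, Lemma 2.2 gives
$$\langle Bv,j(v)\rangle\ge c\int_U|v|^py^2\int_1^\infty\min\{h^2y^2,1\}\frac{dh}{h^2}\,dx\ge c\int_U|v|^p\min\{y^3,y^2\}\,dx .$$
Apply Lemma 2.3(iii) on each interval $[x,x+1]$ and integrate in $x$. We obtain
$$\langle Bv,j(v)\rangle\ge cN(v). \tag{3.5}$$
By density, (3.5) holds on $W^{2,p}(\mathbb R)$. Hence $B$ is accretive and $I+B$ has a bounded inverse.

(Step 2.) A bounded operator which controls $N$.

Let $A_0=I-(I+B)^{-1}$, which has the symbol $m_0/(1+m_0)$. Given $u\in L^p(\mathbb R)$, put $v=(I+B)^{-1}u$. Then $A_0u=u-v=Bv$. By (3.4) and (3.5),
$$\langle A_0u,j(u)\rangle=\langle u-v,j(u)-j(v)\rangle+\langle Bv,j(v)\rangle\ge cN(u).$$

(Step 3.) Addition of a drift.

Let $Vu=\frac12(u(\cdot+1)-u(\cdot-1))$, which has the symbol $i\sin\xi$. Write $a=u(x)$ and $b=u(x+1)$. Since $\int(|b|^p-|a|^p)\,dx=0$,
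$$2\langle Vu,j(u)\rangle=\int\big(b\,j(a)-a\,j(b)\big)\,dx=\int\Big[(b-a)(j(a)+j(b))-\frac2p(|b|^p-|a|^p)\Big]dx .$$
Lemma 2.3(ii) gives $|\langle Vu,j(u)\rangle|\le KN(u)$. Therefore $A_*=A_0+\varepsilon V$ is accretive for small $\varepsilon>0$, and it satisfies (3.3).

The numbers $m_*(\xi)$ lie in the spectrum of $A_*$, so the exponent in (3.1) cannot be lowered. Taking $\xi=t^{-1/(1+q)}$ with $t\ge1$, we also get
$$\|A_*e^{-tA_*}\|\ge|m_*(\xi)|\,e^{-t\operatorname{Re}m_*(\xi)}\ge ct^{-1/(1+q)}. \qquad ∎$$

We can now determine the admissible steps in Mann's iteration.

**Theorem 3.4.** *Let $1<p<\infty$, $p\ne2$, and let $\{\lambda_n\}$ be a sequence in $(0,1]$. Put $t_n=\sum_{i=1}^n\lambda_i$ and $\sigma_n=\sum_{i=1}^n\lambda_i^2$, and consider the conditions*

(H1) $\lim_{n\to\infty}t_n=\infty$;

(H2) $\sup_n\sigma_n\,t_n^{-2/(1+q)}<\infty$.

*If both hold, then for every bounded linear pseudo-contraction $S$ of real $L^p(\Omega)$ and every $x_1$, the sequence (1.2) converges strongly to $Qx_1$, where $Q$ is the sunny nonexpansive retraction onto $\operatorname{Fix}(S)$. Moreover,*
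$$\|x_{n+1}-Sx_{n+1}\|=O(t_n^{-1/(1+q)}).$$
*Conversely, if (1.2) converges weakly to a fixed point for every bounded linear pseudo-contraction of real $L^p(\mathbb R)$ and every $x_1$, then (H1) and (H2) hold.*

*Proof.* Put $A=I-S$, $\beta=1+q>2$ and $P_n=\prod_{i=1}^n(I-\lambda_iA)$, so that $x_{n+1}=P_nx_1$.

(Step 1.) The conditions are sufficient.

In this step constants may depend on $\|A\|$. Since $A^me^{-tA}=(Ae^{-tA/m})^m$, Theorem 3.2 gives
$$\|A^me^{-tA}\|\le K^m(m/t)^{m/\beta},\qquad m\ge1 .$$
This also holds for $m=0$, with $0^0=1$. Differentiating $s\mapsto(I-s\lambda_iA)e^{s\lambda_iA}$, we find
$$(I-\lambda_iA)e^{\lambda_iA}=I-\lambda_i^2A^2Z_i,\qquad Z_i=\int_0^1se^{s\lambda_iA}\,ds,\qquad\|Z_i\|\le e^{\|A\|}.$$
All these operators commute. Expanding the product, we obtain
$$P_n=\sum_{k=0}^nA^{2k}e^{-t_nA}R_{n,k},\qquad\|R_{n,k}\|\le\frac{(e^{\|A\|}\sigma_n)^k}{k!}.$$
Let $\Gamma$ be the supremum in (H2). For $l=0,1$,
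$$\|A^lP_n\|\le t_n^{-l/\beta}\sum_{k=0}^\infty K^{2k+l}(2k+l)^{(2k+l)/\beta}\,\frac{(e^{\|A\|}\Gamma)^k}{k!}.$$
The series converges by the root test, because $2/\beta<1$. Hence $\sup_n\|P_n\|<\infty$ and $\|AP_n\|=O(t_n^{-1/\beta})$.

By (H1), $P_n\to0$ strongly on $\overline{\operatorname{ran}A}$. On $\ker A=\operatorname{Fix}(S)$ we have $P_n=I$. Thus $P_n$ converges strongly to the projection $Q$ of Proposition 2.1(c), which is sunny because it is linear.

(Step 2.) The conditions are necessary.

If (H1) fails, take $S=\frac12I$ and $x_1\ne0$. Then $x_n$ converges to a nonzero multiple of $x_1$, which is not a fixed point.

Suppose that (H1) holds and (H2) fails, and take $S=I-A_*$. For $0\le a\le\frac12$, $|b|\le1$ and $0<\lambda\le1$,
$$|1-\lambda(a+ib)|^2\ge(1-\lambda a)^2(1+\lambda^2b^2)\ge\exp\big(-4\lambda a+\tfrac12\lambda^2b^2\big).$$
For large $n$ we may use this with $a+ib=m_*(t_n^{-1/\beta})$. By (3.3) and Proposition 2.2(a),
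$$\|P_n\|^2\ge\exp\big(-K+c\,\sigma_nt_n^{-2/\beta}\big).$$
So $\sup_n\|P_n\|=\infty$. By the uniform boundedness principle, $\{x_n\}$ is unbounded for some $x_1$, and then it does not converge weakly. ∎

**Remark 3.1.** For $\lambda_n=n^{-\theta}$ with $\theta\geq0$, conditions (H1) and (H2) hold exactly when
$$\frac1{2\max\{p,p'\}}\le\theta\le1 .$$
No constant step satisfies (H2). The two conditions are therefore also necessary for the larger class of Lipschitz pseudo-contractions of $L^p(\mathbb R)$ with a fixed point. We have proved their sufficiency only for linear mappings.

## 4. Applications

The convergence theorem of [9] concerns (1.3) with a strict pseudo-contraction $S$, small $\lambda,\mu>0$, $\delta\in(0,1)$, and weights such that
$$\alpha_n+\beta_n+\gamma_n=1,\quad\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad0<\liminf\beta_n\le\limsup\beta_n<1. \tag{4.1}$$
Theorem 3.3 shows that strictness is needed there for every $p\ne2$, even though the rotation of Remark 1.1 is not available.

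**Theorem 4.1.** *Let $C=E=L^p(\mathbb R)$, $1<p<\infty$, $p\ne2$. Let $T=I$, and let $S$ be the bounded linear pseudo-contraction $I-A_*$. There are $\delta\in(0,1)$ and weights in $[0,1]$ satisfying (4.1) such that, for all $\lambda,\mu>0$, the sequence (1.3) is unbounded for some $u\in E$.*

*Proof.* Take $\delta=\frac14$, $\alpha_n=\frac1{n+1}$, $\beta_n=\frac14(1-\alpha_n)$ and $\gamma_n=\frac34(1-\alpha_n)$. Then
$$x_n=\frac1n\sum_{i=0}^{n-1}R^iu,\qquad R=(1-\theta)I+\theta(I-\lambda A_*)(I-\mu A_*),\qquad\theta=\frac9{16}.$$
Put $s=\varepsilon\sin\xi$. By (3.3), $m_*(\xi)=is+o(s^2)$ as $\xi\to0$. So the symbol $w$ of $R$ satisfies
$$|w(\xi)|^2=1+\theta\big[\theta(\lambda+\mu)^2-2\lambda\mu\big]s^2+o(s^2).$$
The bracket is at least $\lambda\mu/4$, so $|w(\xi)|>1$ for some $\xi$. By Proposition 2.2(a), $\|\frac1n\sum_{i<n}R^i\|\to\infty$. The uniform boundedness principle gives the required $u$. ∎

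From Theorem 3.1 we also obtain the Bernstein inequality of [4, 11] beyond order two.

**Theorem 4.2.** *Let $1<p<\infty$, $p\ne2$, and $0<\alpha<1+q$. There is $c=c(p,\alpha,d)>0$ such that*
$$\int_{\mathbb R^d}\big((-\Delta)^{\alpha/2}u\big)\,|u|^{p-2}u\,dx\ge c\,r^\alpha\|u\|^p$$
*whenever $r>0$, $u\in\mathcal S_0$ and $\hat u(\xi)=0$ for $|\xi|<r$. If $\alpha>1+q$, the left side is negative for some $u\in\mathcal S_0$.*

*Proof.* The last assertion is contained in Theorem 3.1. For the first, we may assume by scaling that $r=1$. Write $G_t=G_t^{1+q}$, and let $\chi$ be a smooth function supported in the open unit ball and equal to $1$ near $0$.

On the functions $u$ in question, $G_t$ acts as the multiplier $(1-\chi(\xi))e^{-t|\xi|^{1+q}}$. This symbol tends to $0$ in the Schwartz space as $t\to\infty$. Hence there is $t_0$, independent of $u$, such that $\|G_tu\|\le\frac12\|u\|$ for $t\ge t_0$.

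Comparing symbols, we have
$$|D|^\alpha u=c\int_0^\infty(u-G_tu)\,t^{-1-\alpha/(1+q)}\,dt .$$
By Theorem 3.1, $\langle u-G_tu,j(u)\rangle\ge0$ for all $t>0$. For $t\ge t_0$ this quantity is at least $\frac12\|u\|^p$. Integration in $t$ gives the result. ∎
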